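# A characterization of the kinks of twice directionally differentiable functions on $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several sufficient conditions for strict minimality in nonsmooth vector optimization require the data to be twice directionally differentiable in the Hadamard sense. In this paper we determine where, and along which directions, such functions can fail to be differentiable. To each point we attach the linearity space of the first derivative. A field of subspaces on an arbitrary set $M\subset\mathbb R^n$ arises in this way, from a function with values in some normed space, if and only if $M$ is a countable union of relatively closed sets on which the field is flat to second order. In that case it also arises from a real convex function. We deduce an exact description of the nondifferentiability sets of everywhere twice directionally differentiable functions. For a semialgebraic function, the points at which it is twice directionally differentiable but not differentiable lie in finitely many hyperplanes. Consequences for piecewise quadratic functions and for functions of eigenvalues or singular values are obtained.

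*Keywords:* Second order directional derivative; Twice semidifferentiable function; Nondifferentiability set; Semialgebraic function; Strict local minimum

## 1. Introduction

A natural way of carrying second order optimality conditions over to nonsmooth problems is to keep Taylor's formula and to ask only that its terms be continuous and positively homogeneous. Jiménez and Novo [6] call the functions with such an expansion twice directionally differentiable, and prove for them multiplier rules that guarantee strict minimality of order 2 in vector optimization. In the scalar case these are the twice semidifferentiable functions of Rockafellar and Wets [12].

This class is known through sufficient conditions and examples. It contains the finite piecewise linear-quadratic functions [12, Proposition 13.9] and the functions with a semismooth gradient [2]. Calculus rules are given in [2,10], and differentiable spectral functions are treated in [3]. On the other hand, it does not contain every maximum of two smooth functions [12, Example 13.10], and it is observed in [6, Section 2] that $|x_2-x_1^2|$ is not twice directionally differentiable at the origin. For other classes the singular sets are well understood. Zajíček [15] and Alberti [1] determined their size for convex functions, Pavlica [11] characterized them exactly, and Luiro [9] estimated them for directionally differentiable Lipschitz functions. In all those classes any smooth hypersurface can locally be a singular set.

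The example in [6] leads to a question that we have not found in the literature: *which kinds of nonsmoothness are compatible with twice directional differentiability?* We answer it in terms of the linearity space of the first derivative. With this aim, σ-flat fields of subspaces are introduced in Section 3. Theorem 4.1 shows that they are exactly the fields of linearity spaces of functions on $\mathbb R^n$ that are twice directionally differentiable at the points of a given set. The set and the normed image space are arbitrary, and no convexity or Lipschitz condition is assumed. The counterpart of Pavlica's theorem for this class follows, together with a sharp theorem of Sard type.

In Section 5 the result is specialized. A semialgebraic function can be twice directionally differentiable without being differentiable only on a finite union of hyperplanes. A continuous piecewise quadratic function on $\mathbb R^n$ is everywhere twice directionally differentiable only if it is piecewise linear-quadratic. Finally, for a function of the singular values of $p\times q$ matrices with $\max\{p,q\}\geqslant3$, twice directional differentiability at a nonzero matrix implies differentiability there.

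## 2. Notations and preliminaries

Throughout, $Y$ is a real normed space, $|\cdot|$ is the Euclidean norm or the associated operator norm, and $\mathcal H^k$ is the $k$-dimensional Hausdorff outer measure. A function is $C^{1,1}$ if it has a Lipschitz derivative. The following definition is taken from [6, Definition 2.2].

**Definition 2.1.** A function $f:\mathbb R^n\to Y$ is *twice directionally differentiable* at $x$ if the limits

$$df(x,v)=\lim_{(t,u)\to(0^+,v)}\frac{f(x+tu)-f(x)}{t},\qquad d^2f(x,v)=\lim_{(t,u)\to(0^+,v)}\frac{f(x+tu)-f(x)-t\,df(x,u)}{t^2/2}$$

exist for all $v\in\mathbb R^n$. The set of such points $x$ is denoted by $\Omega_f$.

We have $x\in\Omega_f$ if and only if

$$f(x+h)=f(x)+A(h)+Q(h)+o(|h|^2),\tag{2.1}$$

where $A$ and $Q$ are continuous and positively homogeneous of degrees 1 and 2. In that case $A=df(x,\cdot)$ and $Q=\frac12d^2f(x,\cdot)$. Indeed, both derivatives are continuous in $v$ [6, Section 2], and (2.1) follows from the compactness of the unit sphere. The converse is immediate.

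**Definition 2.2.** The *linearity space* of $f$ at $x\in\Omega_f$ is

$$U_f(x)=\{u\in\mathbb R^n:\ df(x,h+u)=df(x,h)+df(x,u),\ \forall h\in\mathbb R^n\},$$

and the *linearity plane* is $\Lambda_f(x)=x+U_f(x)$. A *kink* of $f$ is a point of $\Omega_f$ at which $f$ is not Fréchet differentiable.

The set $U_f(x)$ is stable under sums and positive multiples. If $u\in U_f(x)$, taking $h=-u$ gives $df(x,-u)=-df(x,u)$, and replacing $h$ by $h-u$ then gives $-u\in U_f(x)$. Hence $U_f(x)$ is a linear subspace on which $df(x,\cdot)$ is linear, and $x$ is a kink exactly when $U_f(x)\neq\mathbb R^n$. For convex $f$ it is the $\mathcal U$-space of Lemaréchal, Oustry and Sagastizábal [7]. We put

$$\Sigma_k(f)=\{x\in\Omega_f:\ \dim U_f(x)=k\}.$$

The first lemma shows that the distance to the linearity space is detected by the second differences

$$\Delta\varphi(z;h)=\varphi(z+2h)-2\varphi(z+h)+\varphi(z).$$

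**Lemma 2.3.** *Let $x\in\Omega_f$, $A=df(x,\cdot)$, and let $P$ be the orthogonal projection onto $U_f(x)^\perp$. There exists $c>0$ such that for each $z\in\mathbb R^n$ there is $h\in\mathbb R^n$ with*

$$|h|\leqslant c|Pz|\qquad\text{and}\qquad|Pz|\leqslant c\|\Delta A(z;h)\|.$$

**Proof.** If $Pz=0$, take $h=0$. Since $\Delta A(z;h)=\Delta A(Pz;h)$ and $A$ is positively homogeneous, it remains to consider unit vectors $z\in U_f(x)^\perp$.

Suppose that $\Delta A(z;h)=0$ for such a $z$ and all $h$. Then $B(h)=A(z+h)-A(z)$ satisfies $B(2h)=2B(h)$, so

$$B(h)=2^{-j}B(2^jh)=A(2^{-j}z+h)-2^{-j}A(z)\to A(h)\quad\text{as }j\to\infty.$$

This means that $z\in U_f(x)$, a contradiction. Hence $\Delta A(z;h)\neq0$ for some $h$, and for this $h$ the function $\|\Delta A(\cdot\,;h)\|$ is bounded away from zero near $z$. A finite covering of the unit sphere of $U_f(x)^\perp$ provides $c$. □

For $m\in\mathbb N$ let

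$$E_m(f)=\{y\in\Omega_f:\ \|f(y+h)-f(y)-df(y,h)\|\leqslant m|h|^2\text{ whenever }|h|<1/m\}.$$

Decompositions into sets on which a remainder is uniform are a classical device in the theory of Peano derivatives; see, for example, Fejzić [5].

**Lemma 2.4.** *The sets $E_m(f)$ cover $\Omega_f$ and are closed in $\Omega_f$.*

**Proof.** They cover $\Omega_f$ by (2.1). Let $y_j\in E_m(f)$ converge to $x\in\Omega_f$, with $y_j\neq x$, and let $|h|<1/m$. Put $h_j=x+h-y_j$ and $t_j=|y_j-x|^{1/2}$. For large $j$,

$$\Big\|df(y_j,h_j)-\frac{f(y_j+t_jh_j)-f(y_j)}{t_j}\Big\|\leqslant mt_j|h_j|^2.$$

As $(y_j-x)/t_j\to0$, the quotient tends to $df(x,h)-df(x,0)=df(x,h)$. Thus $df(y_j,h_j)\to df(x,h)$. Also $f(y_j)\to f(x)$. Passing to the limit in

$$\|f(x+h)-f(y_j)-df(y_j,h_j)\|\leqslant m|h_j|^2,$$

we obtain $x\in E_m(f)$. □

Lastly, we state a case of Whitney's extension theorem. It is [13, Chapter VI, Section 2.3, Theorem 4] for the jet $(0,P)$, and the last assertion comes from the formula that defines the extension there.

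**Lemma 2.5.** *Let $K\subset\mathbb R^n$ be nonempty and compact, and let $P_a:\mathbb R^n\to\mathbb R^n$, $a\in K$, be linear maps such that*

$$|P_a(b-a)|\leqslant|b-a|^2,\qquad|P_b-P_a|\leqslant|b-a|\tag{2.2}$$

*for all $a,b\in K$. Then there is a bounded $C^{1,1}$ function $G:\mathbb R^n\to\mathbb R^n$, with bounded derivative and of class $C^\infty$ outside $K$, such that $G(a)=0$ and $\nabla G(a)=P_a$ for $a\in K$. Moreover, there is $\kappa>0$ such that, for $z\notin K$ close enough to $K$, $G(z)$ is a convex combination of vectors $P_a(z-a)$ with $a\in K$ and $|z-a|\leqslant\kappa\operatorname{dist}(z,K)$.*

## 3. Flat fields

A *field* on $M\subset\mathbb R^n$ assigns to each $x\in M$ a linear subspace $L(x)\subset\mathbb R^n$, whose dimension may depend on $x$. For the field under consideration, $P_x$ will denote the orthogonal projection onto $L(x)^\perp$.

**Definition 3.1.** A field $L$ on $M$ is *flat* on $E\subset M$ if, for every $x\in E$,

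$$|P_x(y-x)|=o(|y-x|^2)\quad\text{and}\quad|P_y-P_x|=o(|y-x|)\qquad\text{as }y\to x,\ y\in E.\tag{3.1}$$

It is *σ-flat* if $M$ is the union of countably many sets, closed in $M$, on each of which $L$ is flat.

**Remark 3.2.** (1) If the plane $x+L(x)$ is the same for all $x\in E$, then $L$ is flat on $E$.

(2) The tangent field of a $C^2$ submanifold is flat on the set where the second fundamental form vanishes. The tangent field of the parabola $x_2=x_1^2$ is flat only on discrete sets.

The next proposition is the main estimate. It is obtained by computing one second difference from the expansions at two neighboring points.

**Proposition 3.3.** *Let $f:\mathbb R^n\to Y$ and $m\in\mathbb N$. Then $\dim U_f(\cdot)$ is upper semicontinuous on $E_m(f)$, and $U_f$ is flat on every subset of $E_m(f)$ on which its dimension is constant.*

**Proof.** Fix $x\in E_m(f)$. Let $A,Q$ be as in (2.1) and $c$ as in Lemma 2.3. Consider $y\in E_m(f)$ with $r=|y-x|>0$ small, and $u\in U_f(y)$ with $|u|\leqslant r$. The symbols $O$ and $o$ refer to $r\to0$ and are uniform in $y$ and $u$.

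Put $z=y+u-x$ and $d=|P_xz|\leqslant2r$. By Lemma 2.3 there is $h$ with $|h|\leqslant cd$ and $d\leqslant c\|\Delta A(z;h)\|$. Since $u\in U_f(y)$, we have

$$df(y,u+2h)-2df(y,u+h)+df(y,u)=0.$$

The definition of $E_m(f)$, used at $y$, therefore gives

$$\|\Delta f(y+u;h)\|\leqslant4m(|u|+2cd)^2.$$

On the other hand, $z$ and $h$ are $O(r)$, so (2.1) gives

$$\Delta f(y+u;h)=\Delta A(z;h)+\Delta Q(z;h)+o(r^2).$$

Consequently,

$$d\leqslant4cm(|u|+2cd)^2+c\|\Delta Q(z;h)\|+o(r^2).\tag{3.2}$$

The right side is $O(r^2)$. Hence $d$ and $h$ are in fact $O(r^2)$. It follows that $(|u|+2cd)^2=|u|^2+O(r^3)$. As $Q$ is uniformly continuous on bounded sets, it also follows that $\Delta Q(z;h)=r^2\Delta Q(z/r;h/r)=o(r^2)$. Returning to (3.2), we get

$$|P_x(y+u-x)|\leqslant4cm|u|^2+o(r^2).\tag{3.3}$$

With $u=0$ this is the first condition in (3.1).

Now let $\theta(y)=\max\{|P_xe|:\ e\in U_f(y),\ |e|\leqslant1\}$ and fix $\eta\in(0,1)$. Applying (3.3) with $u=\eta re$ and with $u=0$, we obtain

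$$\eta r\,\theta(y)\leqslant4cm\eta^2r^2+o(r^2).$$

Thus $\limsup\theta(y)/r\leqslant4cm\eta$. As $\eta$ is arbitrary, $\theta(y)=o(r)$.

When $\theta(y)<1$, the orthogonal projection onto $U_f(x)$ is injective on $U_f(y)$, so $\dim U_f(y)\leqslant\dim U_f(x)$. If the dimensions are equal, then $|P_y-P_x|=\theta(y)$, both being the sine of the largest principal angle between the subspaces. This gives the second condition in (3.1). □

In the opposite direction, a σ-flat field is described by countably many $C^{1,1}$ equations without second order terms.

**Proposition 3.4.** *Let $L$ be a σ-flat field on $M\neq\emptyset$. There exist compact sets $K_1,K_2,\dots$ covering $M$ and bounded $C^{1,1}$ functions $G_j:\mathbb R^n\to\mathbb R^n$ with bounded derivatives, such that $G_j$ vanishes on $K_j$, is $C^\infty$ outside $K_j$, and*

$$G_j(x+h)=P_xh+o(|h|^2)\qquad\text{for each }x\in M\cap K_j.\tag{3.4}$$

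**Proof.** Let $L$ be flat on a set $E$ closed in $M$. For $i\in\mathbb N$, let $E^i$ be the set of $a\in E$ such that (2.2) holds for all $b\in E$ with $|b-a|<1/i$. These sets cover $E$, and they are closed in $E$ because $P$ is continuous on $E$. Intersect each $E^i$ with countably many closed cubes of diameter less than $1/i$ that cover $\mathbb R^n$. In this way $M$ is covered by a sequence of nonempty bounded sets $M_j$, closed in $M$, on which $L$ is flat and (2.2) holds for all pairs of points. Repetitions are allowed.

Put $K_j=\operatorname{cl}M_j$, so that $M\cap K_j=M_j$. The restriction of $P$ to $M_j$ is Lipschitz and extends continuously to $K_j$. By density, (2.2) holds on $K_j$, and for $x\in M_j$ the relations (3.1) hold as $y\to x$ in $K_j$. Let $G_j$ be given by Lemma 2.5.

Fix $x\in M_j$ and let $z\to x$. If $z\in K_j$, then $G_j(z)-P_x(z-x)=-P_x(z-x)=o(|z-x|^2)$. Otherwise $G_j(z)$ is a convex combination of vectors $P_a(z-a)$ with $a\in K_j$, $|z-a|\leqslant\kappa|z-x|$ and $|a-x|\leqslant(\kappa+1)|z-x|$. Uniformly in these $a$,

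$$P_a(z-a)-P_x(z-x)=(P_a-P_x)(z-a)-P_x(a-x)=o(|z-x|^2).$$

This proves (3.4). □

## 4. Necessary and sufficient conditions

The following theorem is our main result.

**Theorem 4.1.** *Let $L$ be a field on an arbitrary nonempty set $M\subset\mathbb R^n$. The following statements are equivalent:*

(a) *there exist a normed space $Y$ and $f:\mathbb R^n\to Y$ such that $M\subset\Omega_f$ and $U_f=L$ on $M$;*

(b) *$L$ is σ-flat;*

(c) *there exists a strongly convex $f:\mathbb R^n\to\mathbb R$ such that $M\subset\Omega_f$ and $U_f=L$ on $M$.*

**Proof.** (c) ⇒ (a) is obvious.

(a) ⇒ (b). By Lemma 2.4 and Proposition 3.3, the sets $\{x\in M\cap E_m(f):\dim U_f(x)\geqslant k\}$ are closed in $M$. Hence $M\cap E_m(f)\cap\Sigma_k(f)$ is a difference of two sets closed in $M$, and so a countable union of such sets. By Proposition 3.3, $L$ is flat on it. As $m$ and $k$ vary, these sets cover $M$.

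(b) ⇒ (c). Take $K_j$ and $G_j$ from Proposition 3.4. Choose $C^\infty$ functions $\rho_j$, positive outside $K_j$ and with bounded first and second derivatives, such that

$$0\leqslant\rho_j\leqslant\min\{1,\operatorname{dist}(\cdot,K_j)^3\}.$$

A series of sufficiently small bump functions supported outside $K_j$ has these properties. Put

$$\chi_1=1,\qquad\chi_j=\rho_1\cdots\rho_{j-1},\qquad H_j=\chi_j\cdot(G_j,\rho_j):\mathbb R^n\to\mathbb R^{n+1}.\tag{4.1}$$

Each $H_j$ is $C^{1,1}$. Choose $\varepsilon_j>0$ so that $\varepsilon_j|(G_j,\rho_j)|\leqslant2^{-j}$ everywhere and $\varepsilon_j\nabla H_j$ is $2^{-j}$-Lipschitz, and define

$$f(z)=|z|^2+\sum_{j=1}^\infty\varepsilon_j|H_j(z)|.$$

The series converges uniformly. For $|e|\leqslant1$ the function $\varepsilon_j\langle e,H_j\rangle+2^{-j-1}|\cdot|^2$ is convex. Taking the supremum over $e$ and summing over $j$, we see that $f-\frac12|\cdot|^2$ is convex.

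Let $x\in M$ and let $j$ be the first index with $x\in K_j$. We examine the terms of the series in three groups.

If $i<j$, then $H_i$ is $C^\infty$ near $x$ and its last component is positive at $x$. Hence $|H_i|$ is $C^\infty$ near $x$.

If $i>j$, then $\chi_i\leqslant\rho_j$. Hence

$$0\leqslant\sum_{i>j}\varepsilon_i|H_i(x+h)|\leqslant\rho_j(x+h)\leqslant|h|^3.$$

For the remaining term, (3.4) gives

$$|H_j(x+h)|=\chi_j(x)|P_xh|+\langle\nabla\chi_j(x),h\rangle|P_xh|+o(|h|^2).$$

Therefore $f$ has an expansion (2.1) at $x$, and $df(x,h)$ is the sum of a linear function and $\varepsilon_j\chi_j(x)|P_xh|$. Since $\chi_j(x)>0$, we conclude that $U_f(x)=\operatorname{Ker}P_x=L(x)$. □

Notice that the function just constructed satisfies $d^2f(x,v)\geqslant|v|^2$. Thus, for $x\in M$ and $a\in\partial f(x)$, Corollary 5.8 of [6] applies to $f-\langle a,\cdot\rangle$ and shows that $x$ is a strict minimum of order 2. So every σ-flat field occurs at the minima certified by that corollary for the linear perturbations of a single convex function.

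Taking $M=\mathbb R^n$, we can describe the nondifferentiability sets themselves.

**Corollary 4.2.** *For $S\subset\mathbb R^n$ the following statements are equivalent:*

(a) *$S$ is the set of kinks of an everywhere twice directionally differentiable function from $\mathbb R^n$ into some normed space;*

(b) *$S$ is a $G_\delta$ set and is the union of countably many compact sets $S_j$, for each of which there is a $C^{1,1}$ function $g_j:\mathbb R^n\to\mathbb R$ with*

$$\nabla g_j(x)\neq0,\qquad g_j(x+h)=\langle\nabla g_j(x),h\rangle+o(|h|^2)\qquad\text{for each }x\in S_j;$$

(c) *$S$ is the set of kinks of an everywhere twice directionally differentiable convex function $f:\mathbb R^n\to\mathbb R$.*

**Proof.** (a) ⇒ (b). By Theorem 4.1, Proposition 3.4 applies to $U_f$ on $\mathbb R^n$. On $K_j$ the map $P=\nabla G_j$ is continuous. The complement of $S$ is the union of the compact sets $\{x\in K_j:P_x=0\}$, so $S$ is $G_\delta$.

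Let $e_1,\dots,e_n$ be the canonical basis. Since $\sum_i|P_xe_i|^2=\operatorname{rank}P_x$, the set $S$ is the union of the compact sets $\{x\in K_j:|P_xe_i|^2\geqslant1/n\}$. For each of them the function $\langle G_j,e_i\rangle$ has the required properties.

(b) ⇒ (c). At $x\in S_j$ the function $|g_j|$ is twice directionally differentiable, with linearity space $\nabla g_j(x)^\perp$. Moreover, $S_j\subset E_m(|g_j|)$ if $m$ is a Lipschitz constant of $\nabla g_j$. By Proposition 3.3 the field $(\nabla g_j)^\perp$ is flat on $S_j$.

Let $L$ be this field on $S_j\setminus\bigcup_{i<j}S_i$, and let $L=\mathbb R^n$ on $\mathbb R^n\setminus S$. All these sets are $F_\sigma$, so $L$ is σ-flat and Theorem 4.1 applies.

(c) ⇒ (a) is obvious. □

For $n=1$ the sets in (b) are the countable $G_\delta$ sets. In every dimension they are nowhere dense, being $G_\delta$ and of first category. In comparison, the nondifferentiability sets of general convex functions are the $F_\sigma$ sets that can be covered by countably many graphs of differences of convex functions of $n-1$ variables [11,15]. Those sets may be dense and may contain spheres.

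Next we show that a function has few linearity planes. We identify $\Lambda_f(x)=\{z:P_xz=P_xx\}$ with the pair $(P_x,P_xx)$, so that planes become points of a finite-dimensional space.

**Corollary 4.3.** *Let $f:\mathbb R^n\to Y$ be any function.*

(a) *The set $\Sigma_0(f)$ is countable. For $1\leqslant k\leqslant n-1$, the set $\Sigma_k(f)$ is covered by countably many $k$-dimensional $C^{1,1}$ submanifolds, and $\mathcal H^k\big(\Lambda_f(\Sigma_k(f))\big)=0$.*

(b) *If $\gamma:[0,1]\to\Omega_f$ is Lipschitz and $t\mapsto P_{\gamma(t)}$ is continuous, then $\Lambda_f(\gamma(t))$ does not depend on $t$.*

**Proof.** We first prove that, for $k\geqslant1$,

$$Z\subset\Omega_f,\quad\mathcal H^k(Z)<\infty\quad\Longrightarrow\quad\mathcal H^k(\Lambda_f(Z))=0.\tag{4.2}$$

By Theorem 4.1 we may suppose that $U_f$ is flat on $Z$. Since $P_yy-P_xx=(P_y-P_x)y+P_x(y-x)$, we have $|\Lambda_f(y)-\Lambda_f(x)|=o(|y-x|)$ as $y\to x$ in $Z$.

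Given $\varepsilon>0$, let $Z_i$ be the set of $x\in Z$ such that $|\Lambda_f(y)-\Lambda_f(x)|\leqslant\varepsilon|y-x|$ for all $y\in Z$ with $|y-x|<1/i$. Then $\mathcal H^k(\Lambda_f(Z_i))\leqslant\varepsilon^k\mathcal H^k(Z)$. The sets $Z_i$ increase to $Z$, and $\mathcal H^k$ is a regular outer measure. Hence the same bound holds for $\Lambda_f(Z)$, and (4.2) follows.

(a) We may suppose $\Omega_f\neq\emptyset$ and apply Proposition 3.4 to $U_f$ on $\Omega_f$. If $x\in\Sigma_k(f)\cap K_j$, the function $P_xG_j:\mathbb R^n\to U_f(x)^\perp$ vanishes on $K_j$ and has surjective derivative at $x$. So, near $x$, the set $K_j$ lies in a $k$-dimensional $C^{1,1}$ submanifold, which is a point if $k=0$. Countably many of these neighborhoods cover $\Sigma_k(f)\cap K_j$. In particular $\Sigma_k(f)$ has σ-finite $\mathcal H^k$ measure, and (4.2) applies.

(b) The set $\Lambda_f(\gamma([0,1]))$ is connected, and it is $\mathcal H^1$-null by (4.2). Hence it is a single point. □

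By (b), a connected $C^1$ submanifold contained in $\Omega_f$ whose tangent spaces are the spaces $U_f(x)$ is an open subset of an affine subspace. In particular, if a finite convex function is partly smooth in the sense of Lewis [8] and twice directionally differentiable along a connected active manifold, then that manifold is open in an affine subspace.

The exponent in (a) cannot be lowered, even for convex functions with $\Omega_f=\mathbb R^n$. The example adapts the usual construction of a $C^1$ function with many critical values.

**Example 4.4.** Let $N\subset[0,1]$ be a compact Lebesgue null set of Hausdorff dimension 1, and let $\mu$ be a nonatomic probability measure on $N$. Take continuous functions $\psi_j:\mathbb R\to[0,1]$, equal to 1 on $N$, whose supports shrink to $N$ and have measure less than $2^{-j}$. Then $w=1+\sum_j\psi_j$ is locally integrable, continuous as a function into $[1,\infty]$, and infinite exactly on $N$. The function

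$$W(s)=\int_0^sw(t)\,dt+\mu((-\infty,s])$$

is an increasing homeomorphism of $\mathbb R$, whose derivative, finite or infinite, is $w$. Therefore a primitive $\varphi$ of $W^{-1}$ is $C^2$ and strictly convex, and $\varphi''=0$ on $C=W(N)$. The set $C$ has Lebesgue measure $\mu(N)=1$, and $\varphi'(C)=N$.

For $1\leqslant k\leqslant n-1$ consider the manifold

$$\Gamma=\{(t,\varphi(t_1)+\dots+\varphi(t_k),0,\dots,0):\ t\in\mathbb R^k\}\subset\mathbb R^n$$

and its compact part $S$ over $C^k$. Let $L$ be the tangent field of $\Gamma$ on $S$, and $L=\mathbb R^n$ elsewhere. By Remark 3.2 it is σ-flat. Theorem 4.1 gives a convex $f$ with $\Omega_f=\mathbb R^n$, $U_f=L$ and $\Sigma_k(f)=S$.

The slopes of the planes $\Lambda_f(x)$, $x\in S$, fill the set $N^k$, which has Hausdorff dimension $k$. The slope is a locally Lipschitz function of the plane, so $\Lambda_f(\Sigma_k(f))$ also has dimension $k$.

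If $k=n-1$, every hyperplane meets $\Gamma$ in an $\mathcal H^{n-1}$-null set by strict convexity, whereas $\mathcal H^{n-1}(S)>0$. So the kinks of $f$ cannot be covered by countably many hyperplanes.

## 5. Semialgebraic and invariant functions

In this section the general results are applied to some usual classes of objective and constraint functions. For semialgebraic functions the behavior in Example 4.4 is impossible, and Theorem 4.1 takes a finite form. A field is called semialgebraic if the map $x\mapsto P_x$ is. The facts of semialgebraic geometry that we use can be found in [4,14].

**Theorem 5.1.** (a) *If $f:\mathbb R^n\to\mathbb R^p$ is semialgebraic, then $\Lambda_f$ takes only finitely many values. In particular, $\Sigma_k(f)$ lies in finitely many $k$-dimensional affine subspaces, and the kinks of $f$ lie in finitely many hyperplanes.*

(b) *Conversely, let $L$ be a semialgebraic field on a semialgebraic set $M$ such that $x+L(x)$ takes only finitely many values. Then there is a semialgebraic convex $f:\mathbb R^n\to\mathbb R$ with $M\subset\Omega_f$ and $U_f=L$ on $M$.*

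**Proof.** (a) By the Tarski–Seidenberg theorem, $\Omega_f$ and $U_f$ are semialgebraic. Hence $\Omega_f$ is a finite union of connected $C^1$ manifolds on each of which $P$ is continuous. Any two points of such a manifold are joined in it by a Lipschitz path, so $\Lambda_f$ is constant on it by Corollary 4.3(b). The last assertions follow because $x\in\Lambda_f(x)$.

(b) Take a finite semialgebraic stratification of $\mathbb R^n$, compatible with the level sets of $x+L(x)$, in which the frontier of each stratum is a union of strata of lower dimension. List the strata contained in $M$ as $Z_1,\dots,Z_q$, in order of nondecreasing dimension, and put $K_j=\operatorname{cl}Z_j$. If $x\in Z_j$, then $j$ is the first index for which $x\in K_j$.

Choose $a_j\in Z_j$ and let $G_j(z)=P_{a_j}(z-a_j)$, so that $G_j(x+h)=P_xh$ for $x\in Z_j$. Every closed semialgebraic set is the zero set of a semialgebraic $C^2$ function [4, Theorem C.11]. Let $\rho_j$ be the fourth power of such a function for $K_j$. Define $H_j$ by (4.1), and put

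$$f(z)=b(1+|z|^2)^s+\sum_{j=1}^q|H_j(z)|,\qquad b,s\in\mathbb N.$$

The examination of the three groups of terms in the proof of Theorem 4.1 applies, with $C^2$ in place of $C^\infty$ and with $\rho_j(x+h)=O(|h|^4)$. It gives $M\subset\Omega_f$ and $U_f=L$ on $M$.

The second derivatives of the $H_j$ are continuous and semialgebraic, so they grow at most polynomially. The Hessian of $(1+|z|^2)^s$ is at least $2s(1+|z|^2)^{s-1}I$. Hence, for large $b$ and $s$, all the functions $b(1+|z|^2)^s+\sum_j\langle e_j,H_j(z)\rangle$ with $|e_j|\leqslant1$ are convex. So is their supremum $f$. □

The proof of (a) is valid for functions definable in any o-minimal expansion of the real field.

The set of kinks may still be curved inside its planes. For example, $(x_3^2+(x_2-x_1^2)^6)^{1/2}$ is everywhere twice directionally differentiable. Its kinks form a parabola, along which the linearity plane is $\{x_3=0\}$. By (a), however, the kinks of a semialgebraic function never contain an arc of the curve $(t,t^2,t^3)$.

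**Remark 5.2.** Corollary 5.4 and Theorem 5.9 of [6] assume that the data are twice directionally differentiable at the candidate point. For given semialgebraic data, they therefore apply at a point of nondifferentiability only within a fixed finite union of hyperplanes. Theorem 5.1 of [6] is not restricted in this way, since it requires second derivatives only of the support functions.

For semialgebraic piecewise smooth functions the necessary condition is also sufficient. Recall that a function on $\mathbb R^n$ is *piecewise linear-quadratic* if $\mathbb R^n$ is a finite union of closed convex polyhedra on each of which it is a polynomial of degree at most 2.

**Corollary 5.3.** *Let $f_1,\dots,f_q:\mathbb R^n\to\mathbb R$ be semialgebraic $C^2$ functions, and let $f$ be continuous with $f(x)\in\{f_1(x),\dots,f_q(x)\}$ for all $x$.*

(a) *$\Omega_f=\mathbb R^n$ if and only if $f$ is Fréchet differentiable outside a finite union of hyperplanes.*

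(b) *If the $f_i$ are polynomials of degree at most 2, then $\Omega_f=\mathbb R^n$ if and only if $f$ is piecewise linear-quadratic.*

**Proof.** Partition $\mathbb R^n$ into finitely many connected semialgebraic sets on which all the differences $f_i-f_j$ have constant sign. By continuity, $f$ equals a single $f_i$ on each of them. So $f$ is semialgebraic.

(a) Necessity follows from Theorem 5.1. For sufficiency, fix $x$, an open ball $B$ centered at $x$, and a bound $\ell$ for all the $|\nabla^2f_i|$ on $B$. Let $O$ be a component of the complement of the hyperplanes with $x\in\operatorname{cl}O$.

On a segment in $O\cap B$ the function $f$ is differentiable and agrees with some $f_i$ on each of finitely many subsegments. Thus its derivative along the segment is $\ell$-Lipschitz, and both functions $\frac\ell2|\cdot|^2\pm f$ are convex on $O\cap B$. The Hessians of the mollifications of $f$ then lie between $-\ell I$ and $\ell I$, so $\nabla f$ is $\ell$-Lipschitz on $O\cap B$. Let $a$ be its limit at $x$.

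Near $x$ the set $\operatorname{cl}O$ coincides with $x+C$, where $C$ is a closed convex cone with nonempty interior. For small $t>0$ the functions

$$R_t(u)=\frac{f(x+tu)-f(x)-t\langle a,u\rangle}{t^2},\qquad u\in C,\ |u|\leqslant1,$$

vanish at $0$ and are $\ell$-Lipschitz, because $|\nabla R_t(u)|\leqslant\ell|u|$ at interior points. For fixed $u$ there is $i$ such that $f(x+tu)=f_i(x+tu)$ for all small $t\geqslant0$. Since $R_t(u)$ is bounded, Taylor's formula for $f_i$ shows that it converges as $t\to0^+$. By the Lipschitz bound, the convergence is uniform and the limit is continuous. This gives (2.1) for $h\in C$.

The finitely many closed cones $C$ cover $\mathbb R^n$. The expansions agree on their intersections, because they are determined along rays. Hence $x\in\Omega_f$.

(b) Sufficiency follows from (a). For necessity, suppose that the $f_i$ are distinct. For $i\neq j$ the set where $f_i=f_j$ and $\nabla f_i=\nabla f_j$ lies in a hyperplane. Add these hyperplanes to those in (a), and let $O$ be a component of the complement.

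By the proof of (a), $f$ is $C^1$ on $O$. The sets

$$\{z\in O:\ f(z)=f_i(z),\ \nabla f(z)=\nabla f_i(z)\}$$

are therefore closed in $O$, and they are pairwise disjoint. Their union is dense in $O$, since it contains the interior of each set $O\cap\{f=f_i\}$. Hence they cover $O$, and by connectedness one of them is $O$. So $f=f_i$ on the polyhedron $\operatorname{cl}O$. □

Sufficiency in (b) is contained in [12, Proposition 13.9]. Examples in [2,12] show that it does not extend to all piecewise quadratic functions. By (b), it extends to no other piecewise quadratic function on $\mathbb R^n$.

Finally, symmetry can take the place of semialgebraicity. No regularity is assumed of $f$ in the next two results.

**Theorem 5.4.** *Let $\mathcal G$ be a connected closed subgroup of $O(n)$, and let $f:\mathbb R^n\to Y$ be $\mathcal G$-invariant. Then $\Lambda_f(x)$ is $\mathcal G$-invariant for every $x\in\Omega_f$. If $n\geqslant2$ and $\mathcal G$ acts irreducibly, then $f$ has no kink except possibly the origin.*

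**Proof.** For $g\in\mathcal G$ we have $gx\in\Omega_f$ and $U_f(gx)=gU_f(x)$. Join the identity to $g$ by a smooth path $g_t$ in $\mathcal G$. Corollary 4.3(b), applied to $t\mapsto g_tx$, gives

$$g\Lambda_f(x)=\Lambda_f(gx)=\Lambda_f(x).$$

In particular $U_f(x)$ is invariant. In the irreducible case, at a kink we must have $U_f(x)=\{0\}$. Then $x$ is fixed by $\mathcal G$, and so $x=0$. □

**Corollary 5.5.** (a) *Let $f:\mathbb R^{p\times q}\to Y$ depend only on the singular values, with $\max\{p,q\}\geqslant3$. If $f$ is twice directionally differentiable at $X\neq0$, then it is Fréchet differentiable at $X$.*

(b) *Let $f$ be a $Y$-valued function on the symmetric $q\times q$ matrices that depends only on the eigenvalues. If $f$ is twice directionally differentiable at $X$ and $X$ is not a multiple of $I$, then there are a linear map $T$ and $b\in Y$ such that*

$$df(X,V)=T(V)+|\operatorname{tr}V|\,b\qquad\text{for all symmetric }V.$$

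**Proof.** (a) Say $q\geqslant3$. Then $SO(q)$ spans the space of all $q\times q$ matrices. So a subspace invariant under the action of $SO(p)\times SO(q)$ is stable under all right multiplications, and consists of the matrices whose columns lie in a fixed subspace of $\mathbb R^p$. The latter is $SO(p)$-invariant, hence $\{0\}$ or $\mathbb R^p$. The action is therefore irreducible, and Theorem 5.4 applies.

(b) The group $SO(q)$ acts by conjugation, irreducibly on the traceless symmetric matrices, and it does not fix $X$. By Theorem 5.4, $U_f(X)$ is invariant and contains a nonzero traceless matrix $gXg^{\mathsf T}-X$. Hence it contains all traceless symmetric matrices. With $\tau=\operatorname{tr}V/q$ we get

$$df(X,V)=df(X,V-\tau I)+df(X,\tau I).$$

The first term is linear in $V$. The second is a positively homogeneous function of the real variable $\tau$, so it has the form $\tau b_1+|\tau|b_2$. □

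Ding, Sarabi and Wang [3] study twice semidifferentiability for spectral functions that are assumed to be differentiable. Part (b) shows that, at a matrix of twice semidifferentiability that is not a multiple of $I$, this assumption can fail only through the term $|\operatorname{tr}V|\,b$. The function $|\operatorname{tr}X|$ shows that this term does occur.

The restriction in (a) cannot be removed. The largest singular value of a $2\times2$ matrix $(x_{ij})$ is

$$\tfrac12\sqrt{(x_{11}+x_{22})^2+(x_{12}-x_{21})^2}+\tfrac12\sqrt{(x_{11}-x_{22})^2+(x_{12}+x_{21})^2},$$

which is everywhere twice directionally differentiable and has a kink at the identity.

## References

[1] G. Alberti, On the structure of singular sets of convex functions, Calc. Var. Partial Differential Equations 2 (1994) 17–27.

[2] Y. Cui, T.-H. Chang, M. Hong, J.-S. Pang, A study of piecewise linear-quadratic programs, J. Optim. Theory Appl. 186 (2020) 523–553.

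[3] C. Ding, E. Sarabi, S. Wang, Twice epi-differentiability of spectral functions and its applications, arXiv:2602.05357, 2026.

[4] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

[5] H. Fejzić, Decomposition of Peano derivatives, Proc. Amer. Math. Soc. 119 (1993) 599–609.

[6] B. Jiménez, V. Novo, First and second order sufficient conditions for strict minimality in nonsmooth vector optimization, J. Math. Anal. Appl. 284 (2003) 496–510.

[7] C. Lemaréchal, F. Oustry, C. Sagastizábal, The $\mathcal U$-Lagrangian of a convex function, Trans. Amer. Math. Soc. 352 (2000) 711–729.

[8] A.S. Lewis, Active sets, nonsmoothness, and sensitivity, SIAM J. Optim. 13 (2002) 702–725.

[9] H. Luiro, On the differentiability of directionally differentiable functions and applications, arXiv:1208.3971, 2012.

[10] A. Mohammadi, B.S. Mordukhovich, M.E. Sarabi, Parabolic regularity in geometric variational analysis, Trans. Amer. Math. Soc. 374 (2021) 1711–1763.

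[11] D. Pavlica, On the points of non-differentiability of convex functions, Comment. Math. Univ. Carolin. 45 (2004) 727–734.

[12] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[13] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton Univ. Press, Princeton, 1970.

[14] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge Univ. Press, Cambridge, 1998.

[15] L. Zajíček, On the differentiation of convex functions in finite and infinite dimensional spaces, Czechoslovak Math. J. 29 (1979) 340–348.
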